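# The Price of a Misspecified Prior in Bayesian Fixed Confidence Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayesian fixed-confidence best arm identification when the Gaussian prior given to the learner may be wrong. With a correct prior, error $\delta$ costs $\Theta(1/\delta)$ samples. We show that guaranteeing error $\delta$ under every prior within KL divergence $\rho$ costs
$$(24.49\ldots+o(1))\,\frac{L_\sigma^2}{\rho}\,e^{\rho/(2\delta)}$$
samples, even when the given prior turns out to be correct. Here $L_\sigma$ is a variance-weighted density of ties for the best arm. We also determine the rate for Rényi balls of every positive finite order. If the arms remain independent, the rate $1/\delta$ survives exactly from order two, the $\chi^2$ divergence, upward. The lower bounds follow from a sharp inequality that bounds the slope of an algorithm's recommendation probabilities by its prior-averaged sample size. A single two-parameter algorithm matches all of them.

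## 1 Introduction

In a multi-armed bandit, a learner collects noisy rewards from several arms, one pull at a time. Best arm identification (BAI) asks only for the arm with the largest mean. In its fixed-confidence version (FC-BAI), the learner decides when to stop and must keep the error probability below a level $\delta$.

Jang, Komiyama and Yamazaki (2024) proposed averaging both the error and the sample size over a known prior $H$. For Gaussian priors, they showed that requiring error $\delta$ on every instance makes the average sample size infinite. Requiring it only on average costs $L(H)^2/\delta$ up to a logarithm, where $L(H)$ is the density of the top-two gap at zero. This saving relies on the prior being right about rare instances, and their paper ends by asking for an algorithm that is robust to misspecification.

**Example 1** (A/B testing with near-duplicates). A platform fits a Gaussian prior to past experiments. In fact, a fraction $w$ of its experiments compare two nearly identical designs, whose means differ by about $\Delta$. This moves the prior by only about $w\log(1/\Delta)$ in KL divergence. A learner that cannot resolve the gap $\Delta$ suffers an extra error of $w/2$. Taking $w=2\delta$ suggests that a KL radius $\rho$ forces the learner to resolve gaps as small as $e^{-\rho/(2\delta)}$.

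We determine how much robustness is possible. The learner must have error at most $\delta$ under every prior in a ball around $H$, and pays its expected sample size under $H$. Table 1 gives the optimal cost.

| Rényi order | All priors in the ball | Independent priors in the ball |
|---|---|---|
| $\alpha\ge2$ | $\Theta(\delta^{-\alpha/(\alpha-1)})$ | $\Theta(1/\delta)$ |
| $1<\alpha<2$ | $\Theta(\delta^{-\alpha/(\alpha-1)})$ | $\Theta(\delta^{-\alpha/(2\alpha-2)})$ |
| $\alpha=1$ (KL) | $(1+o(1))\frac{2e}{\kappa}\frac{L_\sigma^2}{\rho}e^{\rho/(2\delta)}$ | $\exp\Big((1+o(1))\frac\rho2\sqrt{\frac{1-1/k}{\delta}}\Big)$ |
| $0<\alpha<1$ | $\infty$ | $\infty$ |

*Table 1: Optimal expected sample size for $k$ arms and fixed radius $\rho>0$, as $\delta\to0$. The constant $\kappa\approx0.222$ is defined in Section 2.*

We make three contributions.

- **First,** we bound the slope of any algorithm's recommendation probabilities by its averaged sample size, with the best possible constant (Section 3).
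- **Second,** we prove the lower bounds in Table 1, and a lower bound for every $f$-divergence ball (Section 4).
- **Third,** we give an algorithm that matches these bounds (Section 5). Over independent priors in a $\chi^2$ ball, it has error at most $\delta$ and cost $O(1/\delta)$ under whichever prior is true.

### 1.1 Related work

For a correctly specified prior, Huang, Hou and Tan (2026) removed the logarithmic gap of Jang et al. when the arms have common variances. Russo and Pacchiano (2026) obtained the rates for priors whose gap distribution behaves like a power at zero. Their algorithm can be calibrated from an upper envelope of that distribution, and our polynomial upper bounds are in the same spirit. The lower bounds in both papers measure error and cost under one prior.

On misspecification, Simchowitz et al. (2021) bound the sensitivity of Thompson sampling and related algorithms to the prior. Russo et al. (2026) bound the degradation of a fixed exploration policy under prior shift. We know of no earlier lower bound on the cost of correctness over a divergence ball in FC-BAI.

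Our slope inequality is related to the locally most powerful sequential tests of Berk (1975). Those tests maximize the slope of the power function for a given expected sample size *at the null*, whereas we constrain the sample size *integrated over the parameter*. We use the mixture martingale of Robbins and Siegmund (1970) and the special-function method of Davis (1976). Our number $z_0$ is Davis's constant in $\mathbb E|W_\tau|\le z_0\mathbb E\sqrt\tau$. Square-root boundaries were analyzed by Breiman (1967) and Shepp (1967), and Lerche (1986) showed that they solve a different Bayes testing problem.

## 2 Problem setup

There are $k\ge2$ arms. Arm $i$ gives independent $N(\mu_i,\sigma_i^2)$ rewards, with $\sigma_i>0$ known. The *nominal prior* is $H=\bigotimes_iN(m_i,\xi_i^2)$, with density $h$. Its marginals have densities $h_i$, and $H_i$ denotes both a marginal and its distribution function.

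An algorithm $\pi=((A_t),\tau,J)$ pulls arm $A_t$ and observes $X_t$ in round $t$, stops at time $\tau$, and recommends $J$. It may use an independent random seed. With $i^*=i^*(\mu)$ the best arm, write
$$\mathrm{err}(\mu)=1-\mathbb P_\mu(\tau<\infty,\ J=i^*(\mu)),\qquad \mathrm{PoE}(\pi;Q)=\int\mathrm{err}\,dQ .$$
We use $\mathbb E_Q$ for expectation when $\mu\sim Q$.

**Definition 1** (Robust sample complexity). For a class $\mathcal Q$ of priors, let
$$N(\delta;\mathcal Q)=\inf\Big\{\mathbb E_H[\tau]:\ \sup_{Q\in\mathcal Q}\mathrm{PoE}(\pi;Q)\le\delta\Big\}.$$

If $H\in\mathcal Q$, a lower bound on $N$ also applies to the worst-case cost $\sup_{Q\in\mathcal Q}\mathbb E_Q[\tau]$.

For $Q\ll H$ with $f=dQ/dH$, let $D_\alpha(Q\|H)=\frac1{\alpha-1}\log\int f^\alpha dH$, and let $D_1(Q\|H)=\int f\log f\,dH$. The ball $\{Q:D_\alpha(Q\|H)\le\rho\}$ is denoted $\mathcal B_\alpha(\rho)$. The set of product measures in it is $\mathcal B^\otimes_\alpha(\rho)$.

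A nonempty class $\mathcal Q$ is *law-invariant* if membership depends only on the distribution of $dQ/dH$ under $H$. Every $f$-divergence ball of priors $Q\ll H$ is of this kind. We set
$$\Phi_{\mathcal Q}(p)=\sup\{Q(E):Q\in\mathcal Q,\ H(E)\le p\}.$$

**Terminology.** Let $\Delta_{(2)}$ and $\Delta_{(3)}$ be the distances from the largest mean to the second and third largest, with $\Delta_{(3)}=\infty$ if $k=2$. Constants $c,C>0$ may change from line to line. They may depend on $H$, $\sigma$ and other parameters held fixed, but never on the algorithm being bounded from below or on the member $Q$ of a class.

**Definition 2.** With $L_{ij}=\int h_i(y)h_j(y)\prod_{l\ne i,j}H_l(y)\,dy$ as in Jang et al., let
$$L_\sigma=\sum_{i<j}(\sigma_i+\sigma_j)L_{ij}.$$
Let $z_0\approx1.3069$ be the positive zero of $\psi(z)=e^{z^2/2}-z\int_0^ze^{y^2/2}dy$, and let
$$\kappa=z_0e^{-z_0^2/2}/\sqrt{2\pi}\approx0.22195 .$$

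If all $\sigma_i$ equal $\sigma$, then $L_\sigma=\sigma L(H)$.

## 3 Limitation of algorithms with finite Bayesian cost

For $x,v\in\mathbb R^k$ and $a>0$, define the averaged cost along a line by
$$C_a(x,v)=\int_{\mathbb R}e^{-a\theta^2/2}\,\mathbb E_{x+\theta v}[\tau]\,d\theta .$$

**Theorem 1** (Slope inequality). Suppose $|v_l|\le\sigma_l$ for all $l$. For every algorithm, every arm $i$ and every $r>0$,
$$\big|\mathbb P_{x+rv}(\tau<\infty,J=i)-\mathbb P_{x-rv}(\tau<\infty,J=i)\big|\le r\Big(\kappa e^{ar^2/2}C_a(x,v)+2ar+2\sqrt a\Big).$$

The proof is in Appendix B. If $x+rv$ and $x-rv$ have different best arms, the theorem gives
$$\mathrm{err}(x+rv)+\mathrm{err}(x-rv)\ge1-r\Big(\kappa e^{ar^2/2}C_a(x,v)+2ar+2\sqrt a\Big).\tag{1}$$

### 3.1 Special case: two arms

Take unit variances, $x=(y,y)$ and $v=(1,-1)$. If $\mathbb E_H[\tau]<\infty$ and $a$ is large, then $C_a(x,v)$ is finite for almost every $y$. By (1), the error averaged over the two instances $x\pm rv$ is at least $1/2-O(r)$. This recovers, for $\delta<1/2$, the infinite-cost theorem of Jang et al.

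The usual transportation inequality (Kaufmann et al., 2016) does not give this linear behavior. It charges about $\eta^2/r^2$ samples for error $1/2-\eta$ at gap $r$, so it permits the profile $1/2-r^{2/3}$ at finite averaged cost. Excluding such cusps is what lets us find the factor in front of $e^{\rho/(2\delta)}$.

## 4 Lower bound

A misspecified prior can concentrate where the algorithm errs most. We therefore bound the whole distribution of $\mathrm{err}(\mu)$ under $H$.

**Theorem 2.** For each $\epsilon\in(0,1)$ there is $T_0=T_0(\epsilon,H,\sigma)$ with the following property. If $T\ge T_0$ and $\mathbb E_H[\tau]\le T$, then every convex nondecreasing $F:[0,1]\to[0,\infty)$ satisfies
$$\mathbb E_H[F(\mathrm{err})]\ge(1-\epsilon)\frac{4L_\sigma^2}{\kappa T}\int_0^{1/2}F(y)\,dy .$$

The choice $F(y)=y$ gives
$$N(\delta;\{H\})\ge(1-o(1))\frac{L_\sigma^2}{2\kappa\delta}.\tag{2}$$
Our main lower bounds are the following.

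**Theorem 3.**

(a) If $\rho$ stays bounded and $\rho/\delta\to\infty$, then
$$N(\delta;\mathcal B_1(\rho))\ge(1-o(1))\frac{2e}{\kappa}\frac{L_\sigma^2}{\rho}e^{\rho/(2\delta)}.$$

(b) For $T\ge T_0(H,\sigma)$, every algorithm with $\mathbb E_H[\tau]\le T$ and every law-invariant $\mathcal Q$ satisfy
$$\sup_{Q\in\mathcal Q}\mathrm{PoE}(\pi;Q)\ge\tfrac14\Phi_{\mathcal Q}(L_\sigma^2/T).$$

(c) Fix $\alpha,\rho>0$, let $\delta\to0$, and write $N=N(\delta;\mathcal B_\alpha^\otimes(\rho))$.

- If $\alpha>1$, then $N\ge c\,\delta^{-1/\gamma}$, where $\gamma=\min(1,2-2/\alpha)$.
- If $\alpha=1$, then $\log N\ge(1-o(1))\frac\rho2\sqrt{(1-1/k)/\delta}$.
- If $\alpha<1$, then $N=\infty$ for all small $\delta$.

**Sketch of the proof.** Through each tie between top arms $i$ and $j$, draw the line with direction $\sigma_i\mathbf e_i-\sigma_j\mathbf e_j$. By (1), the error falls from $1/2$ at a rate limited by the cost spent on that line. Optimizing the division of the cost among the lines gives Theorem 2. Parts (a) and (b) follow by reweighting $H$ toward large errors. For (c), we find a short interval inside which the algorithm cannot compare any two arms, and move a little of every marginal into it. Appendices C and D give the full proofs.

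## 5 Main algorithm

The algorithm first reduces the field to two arms by successive elimination (Even-Dar et al., 2006). It then compares them on fresh samples, as in the screening design of Huang et al. (2026). Our comparison uses Neyman allocation and a boundary chosen to make Theorem 1 nearly tight.

**Algorithm 1: Elimination with a square-root boundary**

**Input:** real parameters $n\ge3$ and $K\ge1$. Set $\epsilon_n=1/(\sqrt n\log n)$ and $\mathcal A=[k]$.

1. For $l=0,1,\dots,\lceil\log_2(1/\epsilon_n)\rceil$, as long as $|\mathcal A|>2$:
   - Pull each arm in $\mathcal A$ another $\lceil32\sigma_{\max}^24^l\log(2kn^3)\rceil$ times.
   - Remove every arm whose mean in this stage is more than $2^{-l-1}$ below the largest.
2. If $|\mathcal A|\ne2$, **return** any arm in $\mathcal A$. Otherwise write $\mathcal A=\{i,j\}$.
3. Follow the process $Y$ in (3) until time $\zeta_K=\min(\zeta,K)$, where
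$$\zeta=\inf\{t>0:|Y_t|\ge z_0\max(t^{1/4},t^{1/2})\}.$$
4. **Return** $i$ if $Y_{\zeta_K}>0$, and $j$ otherwise.

To define $Y$, interpolate the partial sums of fresh rewards from arm $i$ by independent Brownian bridges with variance parameter $\sigma_i^2$. The bridges come from the random seed and do not depend on $\mu_i$. The result $B_i$ is a Brownian motion with drift $\mu_i$ and variance parameter $\sigma_i^2$. Define $B_j$ in the same way and set
$$Y_t=\frac1{\sqrt n}\left[\frac1{\sigma_i}B_i\Big(\frac{\sigma_int}{\sigma_i+\sigma_j}\Big)-\frac1{\sigma_j}B_j\Big(\frac{\sigma_jnt}{\sigma_i+\sigma_j}\Big)\right].\tag{3}$$
This is a unit-variance Brownian motion with drift $\sqrt n(\mu_i-\mu_j)/(\sigma_i+\sigma_j)$. Rewards are drawn only when needed, so reaching time $t$ takes at most $nt+2$ pulls.

**Theorem 4.** With suitable $n$ and $K$, Algorithm 1 has the following guarantees.

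(a) If $\rho$ stays bounded and $\rho/\delta\to\infty$, its error is at most $\delta$ on $\mathcal B_1(\rho)$, and
$$\mathbb E_H[\tau]\le(1+o(1))\frac{2e}{\kappa}\frac{L_\sigma^2}{\rho}e^{\rho/(2\delta)}.$$

(b) For each $T\ge T_0(H,\sigma)$, one choice of parameters gives $\mathbb E_H[\tau]\le T$ and
$$\sup_{Q\in\mathcal Q}\mathrm{PoE}(\pi;Q)\le C_0\,\Phi_{\mathcal Q}(L_\sigma^2/T)$$
for all law-invariant $\mathcal Q$ simultaneously. The constant $C_0$ is universal.

(c) Fix $\alpha\ge1$ and $\rho>0$, and let $\delta\to0$. Its error is at most $\delta$ on $\mathcal B_\alpha^\otimes(\rho)$, with the following costs.

- If $\alpha>1$, then $\mathbb E_H[\tau]\le C\delta^{-1/\gamma}$.
- If $\alpha\ge2$, then moreover $\mathbb E_Q[\tau]\le C/\delta$ for every $Q\in\mathcal B_\alpha^\otimes(\rho)$.
- If $\alpha=1$, then $\log\mathbb E_H[\tau]\le(1+o(1))\frac\rho2\sqrt{(1-1/k)/\delta}$.

**Remark 1.** The constant $\kappa$ in Theorem 1 is optimal. A smaller constant would carry through to Theorem 3(a) and contradict Theorem 4(a).

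**Remark 2.** Let $\mathcal Q=\mathcal B_\alpha(\rho)$ with $\alpha>1$. Hölder's inequality gives $\Phi_{\mathcal Q}(p)\le(e^\rho p)^{1-1/\alpha}$. Conversely, if $H(E)=p$, the density of $(1-w)H+wH(\cdot\mid E)$ has $L^\alpha(H)$ norm at most $1+wp^{1/\alpha-1}$, so $w=cp^{1-1/\alpha}$ is allowed. Thus $\Phi_{\mathcal Q}(p)=\Theta(p^{1-1/\alpha})$, and parts (b) of Theorems 3 and 4 complete Table 1.

**Remark 3.** One could run an existing algorithm at a smaller nominal level $\delta'$ and certify robustness by data processing. For a KL ball this requires $\delta'\le\delta e^{-\rho/\delta}$, which costs roughly the square of the optimum. Theorems 3(a) and 4(a) also show that a budget of order $\delta^{-1}\log\delta^{-1}$, as in Jang et al., buys a KL radius of only $(2+o(1))\,\delta\log\log\delta^{-1}$.

**Proof sketch of Theorem 4.** Elimination is cheap because three-way ties are rare. The comparison costs order $\sqrt n$ under $H$ and resolves gaps of order $n^{-1/2}$. In (a), only the slope of the error at a tie matters, and the ratio of cost to slope tends to $2/\kappa$ as $K\to\infty$. In (c), we bound the probability that two independent means nearly coincide. Appendix E gives the full proof.

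## 6 Discussion and future works

The $1/\delta$ rate of Bayesian FC-BAI cannot be made robust to any fixed KL radius, even when the arms stay independent. It can be made robust to any fixed $\chi^2$ radius, provided that they stay independent.

Our results hold for fixed $k$ and $H$ as $\delta\to0$. The leading constants in the polynomial entries of Table 1 remain open, as does the prefactor for independent KL balls. It would also be useful to extend Theorem 1 to exponential families.

## A Notation table

| Symbol | Meaning |
|---|---|
| $\psi,\ z_0,\ \kappa,\ L_\sigma$ | see Definition 2 |
| $C_a(x,v)$ | cost averaged along a line (Section 3) |
| $M(t,w)$ | $\int_{\mathbb R}e^{\theta w-\theta^2t/2}d\theta=\sqrt{2\pi/t}\,e^{w^2/(2t)}$ |
| $\mathcal D$ | $\partial_t+\frac12\partial_w^2$ |
| $f^\downarrow$ | decreasing rearrangement on $(0,1)$ of a function $f$ under $H$ |
| $\theta_j$ | $\sqrt n(\mu_{i^*}-\mu_j)/(\sigma_{i^*}+\sigma_j)$ |

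## B Proof of Theorem 1

**Lemma 5.** There is a function $U$ on $(0,\infty)\times\mathbb R$ with $|w|\le U(t,w)\le|w|+2\sqrt t$ such that, for $s\ge0$ and $Z\sim N(0,1)$,
$$\mathbb E\,U(t+s,w+\sqrt sZ)\le U(t,w)+\kappa sM(t,w).$$

*Proof.* The function $\psi$ is even, with $\psi(0)=1$, $\psi'(z)=-\int_0^ze^{y^2/2}dy$ and $\psi''(z)=-e^{z^2/2}$. So it is concave and $\psi(z)\le1-z^2/2$. It therefore has a unique positive zero, and $z_0^2\le2$. Also $\psi'(z_0)=-e^{z_0^2/2}/z_0$. Define
$$u(z)=\begin{cases}z_0e^{-z_0^2/2}\big[e^{z^2/2}+(z_0^2-1)\psi(z)\big],&|z|\le z_0,\\ |z|,&|z|>z_0.\end{cases}$$
The inner formula gives $u(z_0)=z_0$, $u'(z_0)=1$ and
$$u''(z)=z_0e^{(z^2-z_0^2)/2}(2-z_0^2+z^2)\ge0 .$$
Hence $u$ is convex with a Lipschitz derivative, and $|z|\le u(z)\le\max(|z|,z_0)$. Put $U(t,w)=\sqrt t\,u(w/\sqrt t)$, which satisfies the stated bounds.

For a twice differentiable $f$, with $z=w/\sqrt t$,
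$$\mathcal D\big[\sqrt tf(w/\sqrt t)\big]=\frac{f(z)-zf'(z)+f''(z)}{2\sqrt t}.$$
The numerator vanishes for $f=\psi$ and for $f(z)=\pm z$. It equals $2e^{z^2/2}$ for $f(z)=e^{z^2/2}$. Thus, away from the curves $|w|=z_0\sqrt t$,
$$\mathcal DU=\kappa M\,\mathbf 1\{|w|<z_0\sqrt t\}.\tag{4}$$
Since $U$ is $C^1$ and $\partial_wU$ is Lipschitz in $w$, Gaussian integration by parts gives
$$\frac d{ds}\mathbb E\,U(t+s,w+\sqrt sZ)=\mathbb E\,\mathcal DU(t+s,w+\sqrt sZ)\le\kappa\,\mathbb E\,M(t+s,w+\sqrt sZ)=\kappa M(t,w).$$
The last equality follows from the integral form of $M$. Integrating in $s$ proves the lemma. ∎

Now fix $y\in[-r,r]$, and put $\mu=x+yv$ and $b=-ay$. Define
$$S_t=\sum_{s\le t}\frac{v_{A_s}(X_s-\mu_{A_s})}{\sigma_{A_s}^2},\qquad V_t=\sum_{s\le t}\frac{v_{A_s}^2}{\sigma_{A_s}^2}.$$
The increments of $V$ are predictable and at most one. Under $\mathbb P_\mu$, the increment $S_t-S_{t-1}$ is conditionally $N(0,V_t-V_{t-1})$. The likelihood ratio of $\mathbb P_{\mu+\theta v}$ to $\mathbb P_\mu$ after $t$ rounds is $e^{\theta S_t-\theta^2V_t/2}$.

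Let $\tau'=\min(\tau,t_0)$ for an integer $t_0$. Applying Lemma 5 in each round and then Tonelli's theorem,
$$\begin{aligned}\mathbb E_\mu U(a+V_{\tau'},b+S_{\tau'})-U(a,b)&\le\kappa\sum_{t\ge0}\mathbb E_\mu\big[\mathbf 1\{\tau>t\}M(a+V_t,b+S_t)\big]\\&=\kappa\int e^{b\theta-a\theta^2/2}\,\mathbb E_{\mu+\theta v}[\tau]\,d\theta\\&=\kappa e^{ay^2/2}C_a(x,v).\end{aligned}$$
The bounds on $U$ then give
$$\mathbb E_\mu|S_{\tau'}|\le\kappa e^{ar^2/2}C_a(x,v)+2ar+2\sqrt a .$$
The derivative of $y\mapsto\mathbb P_{x+yv}(\tau\le t_0,J=i)$ is $\mathbb E_\mu[S_{\tau'}\mathbf 1\{\tau\le t_0,J=i\}]$. Because $\mathbb E_\mu S_{\tau'}=0$, its absolute value is at most $\frac12\mathbb E_\mu|S_{\tau'}|$. Integrate over $y\in[-r,r]$ and let $t_0\to\infty$. ∎

## C Proof of Theorem 2

For $i<j$, let
$$\Gamma_{ij}=\{x:x_i=x_j,\text{ and }x_l<x_i\text{ for all }l\ne i,j\},\qquad v_{ij}=\sigma_i\mathbf e_i-\sigma_j\mathbf e_j .$$
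Every $\mu$ has a unique representation $\mu=x+rv_{ij}$ with $x_i=x_j$. We write $x^{ij}(\mu)$ and $r^{ij}(\mu)$ for these coordinates. Then $d\mu=(\sigma_i+\sigma_j)\,dx\,dr$, where $dx=\prod_{l\ne j}dx_l$.

Let $\nu$ be the measure equal to $(\sigma_i+\sigma_j)h(x)\,dx$ on each of the disjoint sets $\Gamma_{ij}$. Its total mass is $L_\sigma$. We make four choices, none of which depends on the algorithm.

1. Choose compact sets $G_{ij}\subset\Gamma_{ij}$ whose union $G$ has $\nu(G)\ge(1-\epsilon)L_\sigma$.
2. Choose $\eta_0>0$ so that the tubes $\{x+rv_{ij}:x\in G_{ij},|r|\le\eta_0\}$ are pairwise disjoint.
3. Choose $a$ so large that $k^2e^{-a\eta_0^2/4}\le\epsilon$ and
$$h(x+rv_{ij})\ge(1-\epsilon)h(x)e^{-ar^2/4}\qquad(x\in G_{ij},\ r\in\mathbb R).\tag{5}$$
This is possible because $\log h(x+rv_{ij})-\log h(x)\ge-C|r|-Cr^2$ on $G_{ij}$.
4. Choose $\eta\in(0,\eta_0]$ with $e^{a\eta^2/2}\le1+\epsilon$.

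For $x\in G_{ij}$, abbreviate $C_a(x)=C_a(x,v_{ij})$. By (5),
$$\int_GC_a\,d\nu\le\frac1{1-\epsilon}\int\mathbb E_\mu[\tau]\sum_{i<j}\mathbf 1\{x^{ij}(\mu)\in G_{ij}\}\,e^{-a\,r^{ij}(\mu)^2/4}\,dH(\mu)\le\frac{1+\epsilon}{1-\epsilon}T .\tag{6}$$
Indeed, at most one nonzero term of the sum has $|r^{ij}|\le\eta_0$, and the others total at most $\epsilon$.

Set $D=2a\eta+2\sqrt a+1/\eta$ and $s(x)=\kappa(1+\epsilon)C_a(x)+D$. Then $1/s(x)\le\eta$. For $x\in G_{ij}$ and $0<r\le1/s(x)$, arm $i$ is best at $x+rv_{ij}$ and arm $j$ is best at $x-rv_{ij}$. By (1), convexity and monotonicity,
$$F(\mathrm{err}(x+rv_{ij}))+F(\mathrm{err}(x-rv_{ij}))\ge2F\Big(\frac{1-rs(x)}2\Big).$$
The integral of the right side over $0<r\le1/s(x)$ is $\frac4{s(x)}\int_0^{1/2}F$. In this range, $h(x\pm rv_{ij})\ge(1-\epsilon)^2h(x)$ and the tubes are disjoint. Using Cauchy–Schwarz and (6),
$$\mathbb E_H[F(\mathrm{err})]\ge4(1-\epsilon)^2\int_G\frac{d\nu}{s}\int_0^{1/2}F\ \ge\ \frac{4(1-\epsilon)^4L_\sigma^2}{\kappa\frac{(1+\epsilon)^2}{1-\epsilon}T+DL_\sigma}\int_0^{1/2}F .$$
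Taking $T_0$ large and adjusting $\epsilon$ proves the theorem. ∎

## D Proof of Theorem 3

### D.1 KL balls

Take an algorithm with $\mathbb E_H[\tau]<\infty$ and error at most $\delta<1/2$ on $\mathcal B_1(\rho)$. Fix $\epsilon$ and put $T=\max(\mathbb E_H[\tau],T_0)$. For $\lambda\ge0$, let $dQ_\lambda\propto e^{\lambda\,\mathrm{err}}dH$. The divergence
$$D_1(Q_\lambda\|H)=\lambda\,\mathrm{PoE}(\pi;Q_\lambda)-\log\mathbb E_H[e^{\lambda\,\mathrm{err}}]$$
is continuous in $\lambda$ and starts at zero.

Suppose it never reaches $\rho$. Then $\operatorname{ess\,sup}\mathrm{err}=\lim_{\lambda\to\infty}\mathrm{PoE}(\pi;Q_\lambda)\le\delta$, which contradicts Theorem 2 with $F(y)=(y-\delta)_+$. So the divergence equals $\rho$ for some $\lambda$. Writing $\lambda=\rho/\delta+w$, we obtain
$$\mathbb E_H[e^{\lambda\,\mathrm{err}}-1]\le e^{w\delta}-1 .$$
In particular $w\ge0$, so $\lambda\ge\rho/\delta\to\infty$.

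Apply Theorem 2 with $F(y)=e^{\lambda y}-1$, whose integral over $[0,1/2]$ is $(1-o(1))e^{\lambda/2}/\lambda$. Since $\lambda\delta\le\rho e^{w\delta/\rho}$,
$$(1-\epsilon-o(1))\frac{4L_\sigma^2}{\kappa T}\le\lambda e^{-\lambda/2}\,w\delta e^{w\delta}\le\rho e^{-\rho/(2\delta)}\,we^{-w(1/2-\delta-\delta/\rho)}\le(1+o(1))\frac{2\rho}{e}e^{-\rho/(2\delta)}.$$
The resulting lower bound on $T$ diverges, so eventually $T=\mathbb E_H[\tau]$. Letting $\epsilon\to0$ proves (a).

### D.2 Law-invariant classes

Let $p=L_\sigma^2/T<1$ and $t=\mathrm{err}^\downarrow(p)$. Theorem 2 with $\epsilon=1/2$ and $F(y)=(y-t)_+$ gives $\mathbb E_H(\mathrm{err}-t)_+\ge p(1/2-t)_+^2$. Hence
$$\int_0^p\mathrm{err}^\downarrow=pt+\mathbb E_H(\mathrm{err}-t)_+\ge p/4 .$$
On an atomless probability space, a nonnegative function equals its decreasing rearrangement composed with some uniform random variable (Ryff, 1970). So $\mathrm{err}=\mathrm{err}^\downarrow(Z)$ almost surely, for some $Z=Z(\mu)$ that is uniform under $H$.

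If $f$ is the density of a member of $\mathcal Q$, then so is $f^\downarrow(Z)$. By Chebyshev's integral inequality, the error under this second prior is at least
$$\int_0^pf^\downarrow\,\mathrm{err}^\downarrow\ge\frac1p\int_0^pf^\downarrow\int_0^p\mathrm{err}^\downarrow\ge\frac14\int_0^pf^\downarrow .$$
The supremum of $\int_0^pf^\downarrow$ over $\mathcal Q$ is $\Phi_{\mathcal Q}(p)$. This proves (b).

### D.3 Independent priors

**Lemma 6.** Fix $\epsilon\in(0,1/2)$. If $T\ge1$ and $\mathbb E_H[\tau]\le T$, there is an interval $I$ with two properties. First, $\mathrm{Unif}(I)$ has density at most $CT$ with respect to each $H_i$. Second, for every $w\in(0,1)$, the prior $Q^w=\bigotimes_i\big((1-w)H_i+w\,\mathrm{Unif}(I)\big)$ satisfies
$$\mathrm{PoE}(\pi;Q^w)\ge\Big(\frac12-\epsilon\Big)\binom k2w^2(1-w)^{k-2}.$$

*Proof.* Choose $y_0$ with $\prod_lH_l(y_0)\ge1-\epsilon$, and let $I_0=[y_0,y_0+1]$. Put $v'_{ij}=\sigma_{\min}(\mathbf e_i-\mathbf e_j)$. Choose $a$ so that
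$$h(x+\theta v'_{ij})\ge\tfrac12h(x)e^{-a\theta^2/2}\qquad\text{whenever }x_i=x_j\in I_0,\ \theta\in\mathbb R .$$
This is possible because the ratio of the two densities involves only coordinates $i$ and $j$.

Let $R_{ij}(y)$ be the mean of $C_a(x,v'_{ij})$ when $x_i=x_j=y$ and the other coordinates are drawn from $H$. Let $R=\sum_{i<j}R_{ij}$. Since $h_ih_j$ is bounded below on $I_0$, changing variables gives $\int_{I_0}R\le CT$. If we split $I_0$ into equal intervals of length $\ell$, one of them, $I$, has $\int_IR\le CT\ell$.

Let $Q^{ij}$ be the product prior with $\mu_i,\mu_j$ uniform on $I$ and the other marginals unchanged. Write $\mu=x+rv'_{ij}$ with $x_i=x_j$. Under $Q^{ij}$:

- $|r|\le\ell/(2\sigma_{\min})$, and the law is invariant under $r\mapsto-r$;
- the midpoint $x_i$ has density at most $2/\ell$ on $I$ and is independent of the other $k-2$ means;
- with probability at least $1-\epsilon$ those means are below $y_0$, and then $r\mapsto-r$ changes the best arm.

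Averaging (1) therefore gives
$$2\,\mathrm{PoE}(\pi;Q^{ij})\ge1-\epsilon-C\ell\Big(1+\frac2\ell\int_IR\Big)\ge1-\epsilon-C'\ell T,$$
where $C'$ does not depend on $\ell$. Take $1/\ell=\lceil C'T/\epsilon\rceil$. Then $\mathrm{PoE}(\pi;Q^{ij})\ge1/2-\epsilon$ for every pair, and the density bound holds. Finally, $Q^w$ is a mixture that gives weight $w^2(1-w)^{k-2}$ to each $Q^{ij}$. ∎

Consider an algorithm with finite cost and error at most $\delta$ on $\mathcal B^\otimes_\alpha(\rho)$, and let $T=\mathbb E_H[\tau]$. By (2), $T\ge c/\delta$ for small $\delta$. This settles the case $\alpha\ge2$.

**Case $1<\alpha<2$.** Each marginal density ratio of $Q^w$ has $L^\alpha(H_i)$ norm at most $1+w(CT)^{1-1/\alpha}$. So $Q^w$ is in the ball for $w=cT^{-(1-1/\alpha)}$. Lemma 6 gives $\delta\ge cT^{-\gamma}$.

**Case $\alpha=1$.** By additivity and convexity, $D_1(Q^w\|H)\le kw\log(CT)$. Take $w=\rho/(k\log(CT))$, which tends to zero. Then
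$$\delta\ge\Big(\frac12-\epsilon-o(1)\Big)\frac{k-1}{2k}\,\frac{\rho^2}{\log^2(CT)}.$$
Rearrange and let $\epsilon\to0$.

**Case $\alpha<1$.** Since $dQ^w/dH\ge(1-w)^k$, we have $D_\alpha(Q^w\|H)\le\frac{\alpha k}{1-\alpha}\log\frac1{1-w}$. So a fixed $w>0$ is allowed for all $T$, and Lemma 6 bounds $\delta$ below by a positive constant. This completes (c). ∎

## E Proof of Theorem 4

### E.1 The two-arm test

In this subsection, $\mathbb P_\theta$ is the law of a unit-variance Brownian motion $Y$ with drift $\theta$. Define
$$g_K(\theta)=\mathbb P_\theta(Y_{\zeta_K}<0),\quad d_K(\theta)=\mathbb E_\theta[\zeta_K],\quad s_K=\tfrac12\mathbb E_0|Y_{\zeta_K}|,\quad c_K=\int_{\mathbb R}d_K(\theta)\,d\theta .$$

**Lemma 7.**

(i) On $[0,\infty)$, the function $g_K$ is strictly decreasing, with $g_K(0)=1/2$ and $g_K'(0)=-s_K<0$. Moreover, $g_K(\theta)+d_K(\theta)\le C_K(1+\theta)^{-4/3}$.

(ii) As $K\to\infty$, $c_K/s_K\to2/\kappa$.

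*Proof.* (i) The Gaussian maximal inequality on dyadic time intervals gives, for $t\le1$,
$$\mathbb P_0(\zeta\le t)\le\sum_{l\ge0}2\exp(-c\,2^{l/2}t^{-1/2}).$$
So $\zeta>0$ almost surely and $\mathbb E_0[1/\zeta_K]<\infty$. By change of measure and symmetry,
$$g_K(\theta)=\tfrac12\,\mathbb E_0\exp\big(-\theta|Y_{\zeta_K}|-\theta^2\zeta_K/2\big).$$
This gives the monotonicity, the values at zero, and $g_K(\theta)\le\theta^{-2}\mathbb E_0[1/\zeta_K]$.

Next, $|Y_{\zeta_K}|\le z_0(K\zeta_K)^{1/4}$. Wald's identity and Jensen's inequality give $\theta d_K(\theta)\le z_0(Kd_K(\theta))^{1/4}$. Together with $d_K\le K$, this proves (i).

(ii) Let $p(t)=\mathbb P_0(\zeta>t)$. We first show that $p(t)=\Theta(t^{-1/2})$, as in Breiman (1967).

The function $\sqrt t\,\psi(w/\sqrt t)$ is annihilated by $\mathcal D$, and it vanishes on the stopping boundary for $t\ge1$. Hence
$$\mathbb E_0\big[\sqrt t\,\psi(Y_t/\sqrt t);\ \zeta>t\big]=m\qquad(t\ge1)$$
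for a constant $m$. We have $m>0$, because the path survives a short time with positive probability and can then stay in a fixed interval until time 1. Since $\psi\le1$, it follows that $p(t)\ge m/\sqrt t$.

Conversely, suppose $t\ge1$ and $|Y_t|=z\sqrt t$ with $z<z_0$. By scaling and $\sqrt{1+s}\le1+s/2$, survival until $2t$ requires
$$\max_{s\le1}(W_s-z_0s/2)\le z_0-z$$
for a standard Brownian motion $W$. This maximum has a bounded density, and concavity gives $\psi(z)\ge1-z/z_0$. So the conditional survival probability is at most $C\psi(z)$, and $p(2t)\le Cm/\sqrt t$.

By Tonelli's theorem and change of measure,
$$c_K=\mathbb E_0\int_0^{\zeta_K}M(t,Y_t)\,dt\ge\int_1^K\sqrt{2\pi/t}\;p(t)\,dt\longrightarrow\infty .$$
Between times $\zeta_1$ and $\zeta_K$, the path stays in $|w|\le z_0\sqrt t$, where $U$ is given by its smooth inner formula. Itô's formula and (4) give
$$\mathbb E_0U(\zeta_K,Y_{\zeta_K})=\mathbb E_0U(\zeta_1,Y_{\zeta_1})+\kappa(c_K-c_1).$$
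On $\{\zeta\le K\}$ we have $U(\zeta_K,Y_{\zeta_K})=|Y_{\zeta_K}|$. So the left side differs from $2s_K$ by at most $2\sqrt Kp(K)=O(1)$. Therefore $2s_K=\kappa c_K+O(1)$, which proves (ii). ∎

### E.2 Error and cost of Algorithm 1

**Lemma 8.** Fix $K$. For every $\mu$ with a unique best arm,
$$\mathrm{err}(\mu)\le n^{-2}+\max_{j\ne i^*}g_K(\theta_j)\qquad\text{if }\Delta_{(3)}>\epsilon_n,\tag{7}$$
$$\mathbb E_\mu[\tau]\le n\sum_{j\ne i^*}d_K(\theta_j)+C\big(1+\max(\Delta_{(3)},\epsilon_n)^{-2}\big)\log n .\tag{8}$$

*Proof.* In stage $l$, all stage means are within $2^{-l-2}$ of the truth, except with conditional probability at most $n^{-3}$. There are at most $n$ stages, so all are accurate with probability at least $1-n^{-2}$.

On this event the best arm is never removed, and stage $l$ removes every arm with gap above $2^{-l}$. So elimination ends no later than the first stage with $2^{-l}<\Delta_{(3)}$, and its cost is bounded by the second term of (8). If $\Delta_{(3)}>\epsilon_n$, at most two arms survive. If the test is run, it compares $i^*$ with some $j$ on fresh samples, with error $g_K(\theta_j)$ and mean cost at most $nd_K(\theta_j)+2$.

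The total cost is always $O(n\log^3n)$, so the inaccurate event contributes $O(1)$ to its mean. ∎

For any measurable $f\ge0$, a change of variables gives
$$\mathbb E_H\sum_{j\ne i^*}f(\theta_j)=\frac1{\sqrt n}\int_0^\infty f(\theta)\,\omega(\theta/\sqrt n)\,d\theta,\tag{9}$$
where
$$\omega(y)=\sum_{i\ne j}(\sigma_i+\sigma_j)\int h_i(x)\,h_j\big(x-(\sigma_i+\sigma_j)y\big)\prod_{l\ne i,j}H_l(x)\,dx .$$
The function $\omega$ is bounded and continuous, with $\omega(0)=2L_\sigma$.

Since the $h_i$ are bounded, $H(\Delta_{(3)}\le y)\le Cy^2$. So the second term of (8) has mean $O(\log^2n)$ under $H$. For fixed $K$ and $n\to\infty$, dominated convergence now gives
$$\mathbb E_H[\tau]\le(1+o(1))L_\sigma c_K\sqrt n,\qquad\mathbb E_H[\mathrm{err}]\le(1+o(1))\frac{2L_\sigma}{\sqrt n}\int_0^\infty g_K .\tag{10}$$

### E.3 KL balls

Fix $K$ and $\epsilon>0$, and set
$$\lambda=\frac\rho\delta+2,\qquad\sqrt n=(1+\epsilon)\frac{L_\sigma e^{\lambda/2}}{\lambda\delta s_K}.$$
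Since $\lambda\to\infty$ and $\lambda\delta$ is bounded, we have $\lambda=O(\log n)$ and $\delta\sqrt n\to\infty$. By (7),
$$e^{\lambda\,\mathrm{err}}\le e^\lambda\mathbf 1\{\Delta_{(3)}\le\epsilon_n\}+e^{\lambda/n^2}\Big(1+\sum_{j\ne i^*}\big(e^{\lambda g_K(\theta_j)}-1\big)\Big).$$
The first term has mean $O(e^\lambda\epsilon_n^2)=O(\delta^2\lambda^2/\log^2n)=o(\delta)$. Also $e^{\lambda/n^2}=1+o(\delta)$.

We bound the mean of the sum using (9). Given $\eta\in(0,1)$, choose $\bar\theta>0$ so that $g_K(\theta)\le\frac12-(1-\eta)s_K\theta$ on $[0,\bar\theta]$. The integral in (9) over this range is at most
$$(2L_\sigma+o(1))\frac{e^{\lambda/2}}{(1-\eta)\lambda s_K}.$$
Beyond $\bar\theta$ we have $e^{\lambda g_K}-1\le\lambda e^{\lambda g_K(\bar\theta)}g_K$, which contributes $o(e^{\lambda/2}/\lambda)$. As $\eta$ is arbitrary, the mean of the sum is at most $(2+o(1))\delta/(1+\epsilon)$.

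Thus eventually $\mathbb E_H[e^{\lambda\,\mathrm{err}}]\le1+2\delta$. For $Q\in\mathcal B_1(\rho)$, the Donsker–Varadhan inequality gives
$$\mathrm{PoE}(\pi;Q)\le\frac{D_1(Q\|H)+\log\mathbb E_H[e^{\lambda\,\mathrm{err}}]}\lambda\le\frac{\rho+2\delta}\lambda=\delta .$$
By (10),
$$\mathbb E_H[\tau]\le(1+\epsilon+o(1))\frac{c_K}{s_K}\,\frac{eL_\sigma^2}\rho\,e^{\rho/(2\delta)}.$$
Letting $\epsilon\to0$ and $K\to\infty$ sufficiently slowly, Lemma 7(ii) proves (a).

### E.4 Law-invariant classes

Take $K=1$ and $\sqrt n=T/(2L_\sigma c_1)$, and let $p=L_\sigma^2/T$. For large $T$, (10) gives $\mathbb E_H[\tau]\le T$ and $\mathbb E_H[\mathrm{err}]\le C_0p$, with a universal $C_0\ge1$.

For $Q\in\mathcal Q$, let $f=dQ/dH$ and $t=f^\downarrow(p)$. Since $0\le\mathrm{err}\le1$,
$$\mathrm{PoE}(\pi;Q)\le t\,\mathbb E_H[\mathrm{err}]+\mathbb E_H(f-t)_+\le C_0\int_0^pf^\downarrow\le C_0\Phi_{\mathcal Q}(p).$$
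This proves (b).

### E.5 Independent priors

Take $K=1$ and $Q=\bigotimes_iQ_i\in\mathcal B_\alpha^\otimes(\rho)$, and let $f_i=dQ_i/dH_i$. By (7),
$$\mathrm{err}\le n^{-2}+\mathbf 1\{\Delta_{(3)}\le\epsilon_n\}+g_1\big(\sqrt n\Delta_{(2)}/(2\sigma_{\max})\big).\tag{11}$$

**Case $\alpha>1$.** Let $\beta=\min(\alpha,2)$, so that $\gamma=2-2/\beta$. Rényi divergence is nonnegative, additive over products, and nondecreasing in its order. Hence $D_\beta(Q_i\|H_i)\le\rho$, and the Lebesgue densities $q_i=f_ih_i$ satisfy $\|q_i\|_\beta\le C$. Young's convolution inequality gives
$$Q(|\mu_i-\mu_j|\le y)\le\|q_i\|_\beta\|q_j\|_\beta(2y)^\gamma .$$
So $Q(\Delta_{(2)}\le y)\le Cy^\gamma$ for all $y>0$. Since $\gamma<4/3$, (11) and Lemma 7(i) yield $\mathrm{PoE}(\pi;Q)\le Cn^{-\gamma/2}$. Taking $\sqrt n=C\delta^{-1/\gamma}$ and using (10) proves the first claim of (c).

If $\alpha\ge2$, Cauchy–Schwarz also gives $Q_l([x-y,x+y])\le C\sqrt y$ for every $x$. Therefore $Q(\Delta_{(3)}\le y)\le Cy^{3/2}$. Under $Q$, the second term of (8) then has mean $O(\epsilon_n^{-1/2}\log n)=o(\sqrt n)$. The first has mean $O(\sqrt n)$, by Lemma 7(i) and $Q(\Delta_{(2)}\le y)\le Cy$. Thus $\mathbb E_Q[\tau]\le C/\delta$.

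**Case $\alpha=1$.** Put $y=n^{-1/2}\log^2n$, $\Lambda=\log(1/y)$ and $B=1/(y\Lambda^3)$. Call arm $i$ *heavy* if $f_i(\mu_i)>B$, and let $w_i$ be the $Q$-probability of this event.

The function $f\log f-f+1$ is nonnegative, and it is at least $f(\log B-1)$ when $f>B$. Since $\sum_iD_1(Q_i\|H_i)\le\rho$,
$$\sum_iw_i\le\frac\rho{\log B-1}=(1+o(1))\frac\rho\Lambda .$$
By independence, the probability that some non-heavy arm has its mean within $y$ of another mean is at most $CBy=O(\Lambda^{-3})$. Outside this event, $\Delta_{(2)}\le y$ requires two heavy arms, and $\Delta_{(3)}\le y$ requires three. Hence $Q(\Delta_{(3)}\le y)=O(\Lambda^{-3})$, and
$$Q(\Delta_{(2)}\le y)\le\sum_{i<j}w_iw_j+O(\Lambda^{-3})\le(1+o(1))\frac{k-1}{2k}\frac{\rho^2}{\Lambda^2}.$$
The last term of (11) is always at most $1/2$, and it is $O(\Lambda^{-8/3})$ when $\Delta_{(2)}>y$. Since $\epsilon_n\le y$, we obtain, uniformly over the ball,
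$$\mathrm{PoE}(\pi;Q)\le(1+o(1))\frac{k-1}{4k}\frac{\rho^2}{\Lambda^2}.$$
This is at most $\delta$ for a choice of $n$ with $\Lambda=(1+o(1))\frac\rho2\sqrt{(1-1/k)/\delta}$. By (10), $\log\mathbb E_H[\tau]\le(1+o(1))\Lambda$, which completes (c). ∎
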